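# A Short Proof of the Approximation Bound for the $k$-Opt and Lin-Kernighan Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathrm{ex}(n,2k)$ be the largest number of edges in a graph with $n$ vertices and girth at least $2k$. For fixed $k$, Zhong proved that if $\mathrm{ex}(n,2k)=O(n^\gamma)$ with $\gamma>1$, then $k$-Opt has approximation ratio $O(n^{1-1/\gamma})$ for Metric TSP. In particular, the ratio is $O(\sqrt[k]{n})$. The same holds for the Lin-Kernighan algorithm with suitable search depths. We give a short, self-contained proof of this theorem. It keeps Zhong's reduction to girth, but obtains the improving move by choosing some tour edges on a single cycle and shortcutting the rest of that cycle. We also include proofs of the corresponding lower bound for $k$-Opt and of tightness up to a factor of $O(\log n)$.

**keywords:** traveling salesman problem; $k$-Opt algorithm; Lin-Kernighan algorithm; approximation ratio; girth

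## 1 Introduction

In the Metric TSP we are given $n$ vertices with distances obeying the triangle inequality, and we look for a shortest tour through all of them. Local search is a standard way to find good tours. The $k$-Opt algorithm exchanges up to $k$ edges at a time for as long as this shortens the tour. The algorithm of Lin and Kernighan [6] searches only for exchanges that form a closed alternating walk.

For 2-Opt, Plesník [7] found instances with ratio $\sqrt{n/8}$, and Chandra, Karloff and Tovey [2] proved an upper bound of $4\sqrt n$. Hougardy, Zaiser and Zhong [3] obtained the tight bound $\sqrt{n/2}$. For larger $k$, a lower bound of order $n^{1/(2k)}$ was derived in [2] from graphs of high girth. Zhong [8] improved it and showed that such graphs govern the upper bound as well. His is the only proof of that upper bound for $k\ge3$ that we know of.

**New results.** Our contribution is a simpler proof of the following theorem. The $k$-Lin-Kernighan algorithm is specified in Section 1.1.3.

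**Theorem 1.1** (Zhong [8]). *Fix $k\ge2$. If $\mathrm{ex}(n,2k)=O(n^\gamma)$ for some $\gamma>1$, then the $k$-Opt and $k$-Lin-Kernighan algorithms have approximation ratio $O(n^{1-1/\gamma})$ for Metric TSP.*

**Corollary 1.2** ([8]). *For fixed $k\ge 2$, both algorithms have approximation ratio $O(\sqrt[k]{n})$ for Metric TSP.*

Both statements follow from one explicit inequality. Write $\mathrm{ex}^{-1}(j,2k)$ for the least number of vertices of a graph with $j$ edges and girth at least $2k$.

**Theorem 1.3.** *For $k\ge2$, the approximation ratio of both algorithms for Metric TSP is at most*
$$U_k(n):=48k^2\sum_{j=1}^n\frac{1}{\mathrm{ex}^{-1}(j,2k)}.$$

For completeness we also recover the accompanying lower bound and tightness result of [8].

**Theorem 1.4.** *Fix $k\ge2$. The approximation ratio of $k$-Opt for Metric TSP is $\Omega(U_k(n)/\log n)$. If $\mathrm{ex}(n,2k)=\Omega(n^\gamma)$ for some $\gamma>1$, it is $\Omega(n^{1-1/\gamma})$.*

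We do not optimize the dependence on $k$, and we do not treat the separate results of [8] on Graph TSP and (1,2)-TSP.

**Outline of the paper.** After the preliminaries, Section 2 describes the argument and its relation to earlier work. Section 3 contains the lower bound. Section 4, which is independent of Section 3, proves the upper bounds. Section 5 compares the two.

### 1.1 Preliminaries

#### 1.1.1 TSP

An instance $(K_n,c)$ has $n\ge3$ vertices and nonnegative edge lengths satisfying the triangle inequality. A *tour* is the edge set of a Hamiltonian cycle, and $c(X)$ is the total length of an edge set $X$. When a tour is oriented, its edge $(a,b)$ has *tail* $a$ and *head* $b$.

If the optimum is $0$, then all edges have length $0$, and we disregard such instances. The *approximation ratio* of an algorithm is the supremum of $c(T)$ divided by the optimum, over all instances with $n$ vertices and all possible outputs $T$.

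#### 1.1.2 $k$-Opt Algorithm

A tour $T$ is *$k$-optimal* if no shorter tour $T'$ satisfies $|T\setminus T'|\le k$. Since the starting tour is arbitrary, these are exactly the possible outputs of $k$-Opt.

A cycle $A$ in $K_n$ is *alternating* if its edges lie alternately in $T$ and outside $T$. It is *improving* if $T\triangle A$ is a tour shorter than $T$. Call $T$ *$k$-stable* if it has no improving alternating cycle with at most $k$ tour edges. Every $k$-optimal tour is $k$-stable, and the upper bound uses only this property.

#### 1.1.3 Lin-Kernighan Algorithm

As in [8], the *$k$-Lin-Kernighan algorithm* is the algorithm of [5, Section 21.3] with parameters $p_1=2k-1$ and $p_2=2k-4$. The case $k=3$ has the original parameters of [6].

The algorithm grows a walk $(x_0,x_1,\dots,x_i)$ without repeated edges by depth-first search. The *gain* of the walk is the length of its tour edges minus the length of its other edges. The algorithm stops only after a search that finds no improvement. Such a search obeys the following rules.

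- Every vertex is a candidate for $x_0$. All candidates for $x_i$ are tried if $i\le p_1$.
- For even $i$, the walk may be extended by any unused tour edge. If $i>p_2$, it is also required that $\{x_{i+1},x_0\}$ is an unused non-tour edge and that closing the walk with it gives an exchange that produces a tour.
- For odd $i$, the walk may be extended by any unused non-tour edge that avoids $x_0$ and keeps the gain positive. If $i\ge3$, the algorithm also tests whether closing the walk with $\{x_i,x_0\}$ yields a shorter tour.

The next fact is noted in [8]. The choice of starting point in its proof is due to Lin and Kernighan [6].

**Lemma 1.5.** *Every output of the $k$-Lin-Kernighan algorithm is $k$-stable.*

*Proof.* Suppose that $(x_0,\dots,x_{2m}=x_0)$ is an improving alternating cycle starting with a tour edge, where $m\le k$. Let $t$ be the last index in $\{0,\dots,m-1\}$ that minimizes the gain of $(x_0,\dots,x_{2t})$. Renumber the cycle to start at $x_{2t}$. Since the total gain is positive, every nonempty initial part with an even number of edges now has positive gain.

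Each step of $(x_0,\dots,x_{2m-1})$ is then permitted. Indeed, the extra requirement for $i>p_2$ can only concern the last step, where it holds. As $2m-1\le p_1$, the final search reaches this walk and finds the improvement, a contradiction. ∎

#### 1.1.4 Girth and Ex

A multigraph has *girth at least $2k$* if it has no cycle with fewer than $2k$ edges. Two parallel edges count as a cycle. Corollary 1.2 needs the following standard form of the Moore bound; see [1] for a sharper one.

**Lemma 1.6.** *For $k\ge2$ we have $\mathrm{ex}(v,2k)\le 2v^{k/(k-1)}$.*

*Proof.* Consider a graph of girth at least $2k$ with $v$ vertices and $m>v$ edges. Repeatedly deleting vertices of degree less than $m/v$ removes fewer than $m$ edges, so a subgraph of minimum degree at least $m/v$ remains. From any of its vertices there start at least $(m/v-1)^{k-1}$ paths with $k-1$ edges. By the girth condition they have distinct ends. Hence $(m/v-1)^{k-1}\le v$. ∎

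## 2 Outline of the Analysis

Let $T$ be $k$-stable. We cut an optimal tour into short pieces and regard edges of $T$ of nearly equal length as edges between these pieces. If the resulting graph has girth at least $2k$, then $T$ has few long edges.

A cycle with $2h<2k$ edges in that graph gives a cycle $Z$ in $K_n$ consisting of $2h$ nearly equal tour edges and $2h$ very short links. For any set $D$ of at least two of these tour edges, consider the exchange

> remove $D$ from $T$, and add one shortcut edge for each path of $Z\setminus D$.

The removed and added edges form a single cycle, and the length drops by at least $2c(D)-c(Z)$. This is positive for *every* $D$ with $h+1$ edges. So the only task is to find one such $D$ for which the result is connected. Lemma 4.4 does this without any reference to lengths.

The reduction to girth, with its length classes and links, is Zhong's [8]. So are two observations in Lemma 4.4: exchanging all $2h$ edges leaves at most $h$ cycles, and oppositely oriented parts of $T$ allow an edge of $T$ to be restored. The latter resembles breakpoint removal in sorting by reversals [4].

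The main simplification is to describe every intermediate object by the set $D$ alone. The proof in [8] builds an Eulerian multigraph with doubled edges, shortcuts it while preserving a "transverse" property, and then modifies the resulting tour. Through these stages it tracks the cost, the number of surviving links and the alternating structure. Here the Eulerian construction and this bookkeeping are not needed.

Two older devices shorten the rest. Treating tails and heads as separate coordinates, as in [3], replaces the random coloring of [8]. Bounding the $j$th longest edge, as in the analysis of 2-Opt in [2], replaces the optimization over length classes.

## 3 Lower Bound for Metric TSP

The construction is that of Chandra, Karloff and Tovey [2], applied to an Eulerian subgraph as in [8]. Let $\alpha_k(n)$ denote the approximation ratio of $k$-Opt.

**Lemma 3.1.** *For $k\ge 2$ and $1\le j\le n$ we have $\alpha_k(n)\ge \dfrac{j}{3\,\mathrm{ex}^{-1}(j,2k)}$.*

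*Proof.* Take a graph of girth at least $2k$ with $j$ edges and $v=\mathrm{ex}^{-1}(j,2k)$ vertices. As $\alpha_k(n)\ge1$, we may assume $j>3v$. Remove cycles until a forest remains. More than $j-v\ge 2j/3$ edges are removed. Hence some component $H$ of the union of the removed cycles has $m$ edges and $w$ vertices with $m/w\ge 2j/(3v)$.

Let $u_1,\dots,u_m$ be the cyclic vertex sequence of an Euler tour of $H$, and put $u_s:=u_m$ for $m<s\le n$. Define an instance on $\{1,\dots,n\}$ by $c(s,t):=\mathrm{dist}_H(u_s,u_t)$. The tour $T=(1,\dots,n)$ has length $m$, and its edges of positive length correspond bijectively to the edges of $H$. Walking around a spanning tree of $H$ shows that the optimum is at most $2w$. It remains to show that $T$ is $k$-optimal.

Suppose that $T'$ is a shorter tour with $|T\setminus T'|\le k$. Replace each edge of $T\triangle T'$ by a shortest path in $H$. Then $T\setminus T'$ yields $r\le k$ distinct edges, and $T'\setminus T$ yields fewer than $r$ edges, counted with multiplicity. Together they give every vertex of $H$ even degree. The edges occurring an odd number of times therefore form a nonempty subgraph with even degrees and fewer than $2k$ edges. This subgraph contains a cycle, contradicting the girth of $H$. ∎

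## 4 Upper Bound for Metric TSP

Let $k\ge2$, let $T$ be an oriented $k$-stable tour, and scale the optimum to $1$.

### 4.1 Construction of the Auxiliary Graph

Follow an optimal tour from a fixed vertex, and let $p(v)\in[0,1]$ be the distance traveled on reaching $v$. The triangle inequality gives $c(u,v)\le|p(u)-p(v)|\le 1$.

A cycle is a union of three matchings. So $T$ contains a matching $e_1,\dots,e_q$ with
$$c(e_1)\ge\dots\ge c(e_q)>0\qquad\text{and}\qquad c(T)\le3\sum_{j=1}^q c(e_j).\tag{1}$$

Put $\varepsilon:=1/(2k)$ and $\lambda_l:=(1+\varepsilon)^{-l}$. The *level* of $e_j$ is the integer $l\ge0$ with $\lambda_l\le c(e_j)<(1+\varepsilon)\lambda_l$.

**Definition 4.1.** The bipartite multigraph $G$ has one edge for each $e_j=(a,b)$. If $e_j$ has level $l$, this edge joins the vertices
$$\Bigl(\mathrm{tail},\,l,\,\Bigl\lfloor\frac{p(a)}{\varepsilon\lambda_l}\Bigr\rfloor\Bigr)\qquad\text{and}\qquad\Bigl(\mathrm{head},\,l,\,\Bigl\lfloor\frac{p(b)}{\varepsilon\lambda_l}\Bigr\rfloor\Bigr).$$

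**Claim 4.2.** *The girth of $G$ is at least $2k$.*

We prove the claim in the next subsection. It bounds each edge of the matching as follows.

**Corollary 4.3.** *For $1\le j\le q$ we have $c(e_j)\le 16k^2/\mathrm{ex}^{-1}(j,2k)$.*

*Proof.* Let $l$ be the level of $e_j$. Then $e_1,\dots,e_j$ all have level at most $l$, and in $G$ they form a graph of girth at least $2k$. Counting the possible vertices of levels $0,\dots,l$ gives
$$\mathrm{ex}^{-1}(j,2k)\le\sum_{i=0}^l 2\Bigl(\frac1{\varepsilon\lambda_i}+1\Bigr)\le\frac{2(1+\varepsilon)}{\varepsilon}\sum_{i=0}^l\frac1{\lambda_i}\le\frac{2(1+\varepsilon)^2}{\varepsilon^2\lambda_l}\le\frac{2(1+\varepsilon)^3}{\varepsilon^2c(e_j)}\le\frac{16k^2}{c(e_j)}.\qquad∎$$

### 4.2 The Girth of the Graph $G$

Suppose that $G$ has a cycle with $2h$ edges, where $1\le h<k$. Let $M\subseteq T$ be the corresponding $2h$ edges. They are pairwise disjoint and have the same level $l$. In this subsection, *head* and *tail* always refer to edges of $M$.

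Each vertex of the cycle represents either two tails or two heads, at distance less than $\varepsilon\lambda_l$ from each other. Join each such pair by an edge of $K_n$, called a *link*. The edges of $M$ and the $2h$ links alternate along a cycle $Z$ in $K_n$. Since $2\varepsilon h=h/k<1$,
$$c(Z)<2h(1+\varepsilon)\lambda_l+2h\varepsilon\lambda_l<2(h+1)\lambda_l.\tag{2}$$

Let $D\subseteq M$ with $|D|\ge2$. Replace each of the $|D|$ paths of $Z\setminus D$ by the edge joining its ends, and call the set of these edges $N_D$. Then $D$ and $N_D$ alternate along a cycle with $2|D|$ edges, and the triangle inequality gives
$$c(N_D)\le c(Z)-c(D).\tag{3}$$
Define
$$T_D:=(T\setminus D)+N_D,$$
keeping parallel edges. Every vertex has degree two in $T_D$, so $T_D$ is a disjoint union of cycles.

**Lemma 4.4.** *There is a set $D\subseteq M$ with $|D|=h+1$ such that $T_D$ is a tour.*

*Proof.* Call the paths of $T\setminus D$ *segments*. Along $T$, each segment runs from a head to a tail. In particular, no link joins the two ends of one segment. So each cycle of $T_M$ contains at least two of the $2h$ segments, and $T_M$ has at most $h$ cycles.

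Starting from $D=M$, we remove $h-1$ edges from $D$, one at a time. It suffices to show that each step can merge two cycles if $T_D$ has several, and can keep a single cycle otherwise.

Let $|D|\ge h+2$. For $e=(a,b)\in D$, let $\{a,a'\}$ and $\{b,b'\}$ be the edges of $N_D$ at $a$ and $b$. Removing $e$ from $D$ joins two paths of $Z\setminus D$. Its effect on $T_D$ is therefore to
$$\text{replace }\{a,a'\},\{b,b'\}\text{ by }\{a,b\},\{a',b'\}.\tag{4}$$

*Case 1: $T_D$ has several cycles.* As $T$ is connected, some $e\in D$ has its ends on different cycles. Then (4) merges these two cycles.

*Case 2: $T_D$ is a single cycle.* Orient it. Call a segment *forward* if $T_D$ and $T$ traverse it in the same direction, and *backward* otherwise. Since $D$ contains more than half of $M$, some link has both of its neighboring edges on $Z$ in $D$, and so belongs to $N_D$. This link joins two heads or two tails. Hence one of the two segments it meets is forward and the other is backward.

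Going around $T$, we thus find an edge $e=(a,b)\in D$ that leads from a forward segment to a backward one. The cycle $T_D$ arrives at both $a$ and $b$ through their segments, so it has the form $a,a',\dots,b,b',\dots$. Then (4) just reverses the part from $a'$ to $b$, and a single cycle remains. ∎

*Proof of Claim 4.2.* Take $D$ from Lemma 4.4. The tour $T_D$ has no parallel edges, so $N_D$ is disjoint from $T\setminus D$ as well as from $D$. Hence $A:=D\cup N_D$ is an alternating cycle with $h+1\le k$ tour edges, and $T\triangle A=T_D$. By (3) and (2),
$$c(T)-c(T_D)\ge 2c(D)-c(Z)\ge2(h+1)\lambda_l-c(Z)>0.$$
This contradicts the $k$-stability of $T$. ∎

### 4.3 Bound on the Length of $T$

*Proof of Theorem 1.3.* The outputs of both algorithms are $k$-stable. By (1) and Corollary 4.3, every $k$-stable tour has length at most $U_k(n)$ times the optimum. ∎

*Proof of Theorem 1.1 and Corollary 1.2.* Choose $d$ such that $\mathrm{ex}(v,2k)\le dv^\gamma$ for all $v\ge1$. Then $\mathrm{ex}^{-1}(j,2k)\ge(j/d)^{1/\gamma}$, and so
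$$U_k(n)\le48k^2d^{1/\gamma}\sum_{j=1}^nj^{-1/\gamma}=O(n^{1-1/\gamma}).$$
By Lemma 1.6 we may always take $\gamma=k/(k-1)$, for which $1-1/\gamma=1/k$. ∎

## 5 Comparing the Lower and Upper Bound

*Proof of Theorem 1.4.* Lemma 3.1 says that $1/\mathrm{ex}^{-1}(j,2k)\le3\alpha_k(n)/j$ for all $j\le n$. Summing over $j$ gives
$$U_k(n)\le144k^2(1+\ln n)\,\alpha_k(n).$$
If $\mathrm{ex}(n,2k)=\Omega(n^\gamma)$, then $\mathrm{ex}^{-1}(n,2k)=O(n^{1/\gamma})$. Lemma 3.1 with $j=n$ then yields $\alpha_k(n)=\Omega(n^{1-1/\gamma})$. ∎

**Remark 5.1.** For fixed $k$, Theorem 1.3 also implies the most general upper bound of [8] up to a constant factor. Put $\rho=\frac{4k-4}{4k-5}$ and $E_l=\mathrm{ex}(4(k-1)\lceil\rho^l\rceil,2k)$. That bound is $X=\sum_{l=0}^{l^*}4E_l\rho^{-l}$, where $l^*$ is least with $\sum_{l=0}^{l^*}4E_l\ge n$.

Assign to each $j\le n$ the least $l\ge 0$ with $j\le E_l$. By minimality, $\mathrm{ex}^{-1}(j,2k)\ge\rho^l$. In the sum $\sum_j 1/\mathrm{ex}^{-1}(j,2k)$, the indices with $l\le l^*$ therefore contribute at most $X/4$, and the others contribute at most $n\rho^{-l^*}\le X$. Thus $U_k(n)\le60k^2X$.
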